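# Derivative trade-offs in image representations of continuous-time LTI systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the latent variable of an image representation $w=M(\frac{\mathrm d}{\mathrm dt})h$ is a flat output, it is recovered from the measured signals as $h=P(\frac{\mathrm d}{\mathrm dt})w$. Reis, Schmitz, and Worthmann compute from data a matrix $M$ of least degree. We study how far $\deg P$ can be lowered by passing to another linear flat output with constant coefficients, and what this costs in $\deg M$. For almost every real system of order $n$ with $m$ inputs and $p$ outputs, all pairs $(1+\deg P,\deg M)$ lie in an explicit unbounded convex polygon, and each corner is attained up to two derivatives. For these systems, $\deg P$ can be reduced from about $n/p$ to about $n/(m(m+p-1))$, whereas the sum of the two degrees can be reduced by at most one. For every minimal system with lag $\ell$, we show that $\deg P\le\lceil(\ell-1)/m\rceil$ is achievable, and we give systems for which this bound is exact.

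**Keywords.** image representation, flat output, data-driven systems, minimal polynomial bases, structure at infinity, deadbeat control

**MSC codes.** 93B25, 93B27, 93B55, 15A54

## 1. Introduction

The fundamental lemma [20] allows one to work with a controllable linear time-invariant (LTI) system through recorded trajectories alone. Its continuous-time version in [17] uses a Gramian of the signals and their derivatives. From this Gramian one can compute an image representation, as shown for one output in [13] and in general by Reis, Schmitz, and Worthmann [14]. The image matrix of [14] is a minimal polynomial basis, and its latent variable is a flat output in the sense of [6].

A flat output is used in two directions. The image matrix $M$ turns a planned latent variable into a trajectory. A left inverse $P$ turns a measured trajectory into the latent variable, for instance to start a new plan or to evaluate a tracking error. Thus $\deg M$ counts derivatives of a signal chosen by the user, while $\deg P$ counts derivatives of measurements, which are much harder to obtain. With several inputs there are many flat outputs, and one may ask how the two degrees constrain each other.

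Linear flat outputs are characterized by polynomial matrices in [12], and Forney's theory [7] gives the least value of $\deg M$. Unimodular embeddings are computed in [2]. Hong, Hough, Kogan, and Li [9] minimize the column degrees of a unimodular multiplier of a polynomial row and name flat outputs as an application. Their criterion does not involve the degree of the inverse.

Minimizing $\deg P$ alone is a pole placement problem with all poles at infinity. Here Brasch and Pearson [4] showed that compensators of order $\ell-1$ suffice, where $\ell$ is the lag. For generic systems, arbitrary pole placement with order $q$ requires $n\le q(m+p-1)+mp$ [19]. Rosenthal and Wang [16] proved that the strict inequality suffices over the reals when $q$ is a multiple of $m$, extending Wang's theorem on static feedback [18]. These results concern the determinant of the closed loop. To control $\deg M$ as well, we have to control its Jordan structure.

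We take the image matrix of [14] as our starting point and consider all linear flat outputs with constant real coefficients. First, we show that for almost every system the two degrees are confined to an explicit polygon (Theorem 3.5). In particular, the flat output of [14] then minimizes their sum up to one. Second, again for almost every system, we reach each corner of the polygon up to two derivatives (Theorem 4.3). This determines the minimum of every nonnegative weighted sum of the degrees, with an error independent of $n$, $m$, and $p$. The two outer corners correspond to [14] and, in essence, to [16]. To our knowledge, the intermediate corners and the lower bounds along the sloped edges are new. The construction extends the linearization at a dependent compensator [11, 15, 16, 18] from the determinant to a matrix-valued equation. Third, without any genericity assumption, we find the worst-case value of the least $\deg P$ in terms of $\ell$ and $m$ (Theorem 4.5).

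Section 2 formulates the problem. Section 3 derives the lower bounds from the structure at infinity, and Section 4 contains the constructions. Section 5 gives examples and a consequence for deadbeat control.

**Notation.** We write $\operatorname{col}(X,Y)$ for the matrix with $X$ stacked above $Y$. The degree of a polynomial matrix is the largest degree of its entries. For an integer vector $a$, let $|a|$ be the sum of its entries and $z^a:=\operatorname{diag}(z^{a_1},z^{a_2},\dots)$. We call $a$ *balanced* if its entries differ by at most one. "Almost every" refers to Lebesgue measure. We use standard facts on semialgebraic sets [3]: projections are semialgebraic, dimensions can be counted along fibers, and a semialgebraic set is null if and only if it has no interior point.

## 2. Flat pairs and problem statement

Let $n,m,p\ge1$, and put $r:=m+p$ and $\mu:=\min\{m,p\}$. We study a minimal real system

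$$\dot x=Ax+Bu,\qquad y=Cx+Du \tag{2.1}$$

with $n$ states, $m$ inputs, and $p$ outputs, and we write $w=\operatorname{col}(y,u)$. "Almost every system" means almost every quadruple $(A,B,C,D)$.

The algorithm in [14, Section 4] returns a matrix $M_0\in\mathbb R[s]^{r\times m}$ such that the smooth trajectories of (2.1) are exactly the signals $M_0(\frac{\mathrm d}{\mathrm dt})h$ with smooth $h$. It is a minimal basis of the graph of the transfer function. That is, it spans this graph, it has full column rank at every point of $\mathbb C$, and its highest column coefficients are independent. Its column degrees are the controllability indices $\nu_1\le\dots\le\nu_m$, with $|\nu|=n$. A minimal basis of its left kernel has the observability indices as row degrees [7, 10]. The largest of these is the lag $\ell$.

**Definition 2.1 (Flat pair).** A *flat pair* consists of $M\in\mathbb R[s]^{r\times m}$ and $P\in\mathbb R[s]^{m\times r}$ such that $PM=I_m$ and $M=M_0U$ for some polynomial matrix $U$.

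Equivalently, $M(\frac{\mathrm d}{\mathrm dt})$ and $P(\frac{\mathrm d}{\mathrm dt})$ are mutually inverse maps between free smooth signals and smooth trajectories. A matrix $P$ belongs to a flat pair if and only if $PM_0$ is unimodular, and then

$$M=M_0(PM_0)^{-1}. \tag{2.2}$$

**Problem statement.** Evaluating $P$ requires the jet of $w$ of length $1+\deg P$. We want to describe the set

$$\mathcal A:=\{(\xi,\eta)\in\mathbb R^2 : \text{some flat pair has } 1+\deg P\le\xi \text{ and } \deg M\le\eta\}.$$

The answer will involve the points

$$v_k=(\alpha_k,\beta_k):=\left(\frac{k}{m(r-k)},\ \frac{mr-k^2}{mk(r-k)}\right),\quad k=1,\dots,\mu,\qquad v_*:=\left(\frac1p,\frac1m\right),$$

and the polygon

$$\mathcal Q:=\operatorname{conv}\{v_1,\dots,v_\mu,v_*\}+[0,\infty)^2.$$

We have $\alpha_1<\dots<\alpha_\mu\le1/p$. If $m\le p$, then $v_\mu=v_*$, and otherwise $\alpha_\mu<1/p$. We will use the identity

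$$\alpha_k+\beta_k=\frac{1+m\alpha_k}{k}=\frac{r}{k(r-k)}. \tag{2.3}$$

## 3. Structure at infinity and lower bounds

A flat pair yields a unimodular completion of $M_0$, and the two degrees bound the lengths of its Jordan chains at infinity. If the chains are short, there must be many of them. We show that this imposes more conditions than a completion of low degree can satisfy.

### 3.1. Dual bases with degree shifts

For $a\in\mathbb Z^i$ and $b\in\mathbb Z^j$, let $\mathcal P(a,b)$ be the space of real polynomial $i\times j$ matrices whose $(\sigma,\tau)$ entry has degree at most $a_\sigma+b_\tau$. Entries with a negative bound vanish. The *reversal* of $X\in\mathcal P(a,b)$ is the polynomial matrix

$$X^\sharp(z):=z^aX(1/z)z^b.$$

If $Y\in\mathcal P(c,-a)$, then $YX\in\mathcal P(c,b)$ and $(YX)^\sharp=Y^\sharp X^\sharp$.

We call $X$ *zero-free* if $X^\sharp(0)$ and all $X(\zeta)$, $\zeta\in\mathbb C$, have full rank. This is an open condition, because the Riemann sphere is compact. For example, $M_0\in\mathcal P(0,\nu)$ is zero-free, where $0$ denotes the zero vector in $\mathbb Z^r$.

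The next lemma is the standard shifted form of Forney's duality theory [7].

**Lemma 3.1.** *Let $X\in\mathcal P(a,b)$ be zero-free with $i>j$. There are $c\in\mathbb Z^{i-j}$, unique up to order, and a zero-free $Y\in\mathcal P(c,-a)$ with $YX=0$. We have $|c|=|a|+|b|$ and $\min c\ge\min a$. For every such $Y$ and every integer $t$, the following hold.*

*(a) The map $\mathcal P(a,t)\to\mathcal P(c,t)$, $f\mapsto Yf$, has kernel $X\mathcal P(-b,t)$. It is onto if $t\ge\max b-1$.*

*(b) The map $\mathcal P(t,-a)\to\mathcal P(t,b)$, $f\mapsto fX$, has kernel $\mathcal P(t,-c)Y$. It is onto if $t\ge\max c-1$.*

*Proof.* On the projective line over $\mathbb R$, write $\mathcal O(a)=\bigoplus_\sigma\mathcal O(a_\sigma)$. Then $X$ is a fiberwise injective map $\mathcal O(-b)\to\mathcal O(a)$, so its cokernel is a vector bundle. Over any field, a vector bundle on the projective line is a sum of line bundles with unique degrees [8]. This gives an exact sequence

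$$0\to\mathcal O(-b)\xrightarrow{X}\mathcal O(a)\xrightarrow{Y}\mathcal O(c)\to0.$$

Conversely, every $Y$ as in the statement makes this sequence exact. Additivity of degrees gives the formula for $|c|$, and an entry of $c$ below $\min a$ would produce a zero row of $Y$. Now twist the sequence and its dual by $\mathcal O(t)$ and take global sections. Since $H^1(\mathcal O(d))=0$ for $d\ge-1$, we obtain (a) and (b). ∎

We call $Y$ a *dual basis* and $c$ the *dual degrees* of $X$. Applying (b) to $M_0$ with $t=\ell-1$ shows that

$$M_0 \text{ has a polynomial left inverse of degree at most } \ell-1. \tag{3.1}$$

### 3.2. Generic systems

For $a=0$, the following statement is contained in the work of Dopico and Van Dooren [5].

**Lemma 3.2.** *Let $a\in\mathbb N_0^i$ and $b\in\mathbb N_0^j$ be balanced, with $i>j\ge1$. Almost every $X\in\mathcal P(a,b)$ is zero-free and has balanced dual degrees.*

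*Proof.* Allow complex coefficients for a moment. Evaluation at any point of the Riemann sphere is then onto $\mathbb C^{i\times j}$, where the rank-deficient matrices have codimension $i-j+1\ge2$. As the point varies in one dimension, the matrices that are not zero-free lie in a proper algebraic subset. Its real points form a null set.

Put $g=i-j$, and fix an unbalanced $c\in\mathbb Z^g$ with $|c|=|a|+|b|$ and $\min c\ge\min a$. There are finitely many such $c$. Let $\mathcal Z$ be the semialgebraic set of zero-free pairs $(X,Y)\in\mathcal P(a,b)\times\mathcal P(c,-a)$ with $YX=0$. All degree bounds in $\mathcal P(c,-a)$ are at least $-1$, so

$$\dim\mathcal P(c,-a)=i|c|-g|a|+gi=j|a|+i|b|+gi.$$

By Lemma 3.1(a), the fibers of $\mathcal Z$ over $Y$ have dimension at most $\dim\mathcal P(-b,b)=j^2$.

If $(X,Y)\in\mathcal Z$, then $(X,GY)\in\mathcal Z$ for all $G\in\mathcal P(c,-c)$ near the identity. Since $c$ is unbalanced,

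$$\dim\mathcal P(c,-c)=\sum_{\sigma,\tau}\max\{c_\sigma-c_\tau+1,0\}>g^2.$$

Hence the matrices $X$ occurring in $\mathcal Z$ form a set of dimension less than

$$j|a|+i|b|+gi+j^2-g^2=j|a|+i|b|+ij=\dim\mathcal P(a,b).\qquad∎$$

Almost every system is minimal and has balanced controllability and observability indices. In that case

$$\deg M_0=\lceil n/m\rceil,\qquad \ell=\lceil n/p\rceil. \tag{3.2}$$

Until the end of Section 4.2, $\nu$ denotes the balanced nondecreasing vector in $\mathbb N_0^m$ with $|\nu|=n$.

**Lemma 3.3.** *Consider a property of transfer functions that defines a semialgebraic set of quadruples. If $M_yM_u^{-1}$ has this property for almost every $M_0=\operatorname{col}(M_y,M_u)\in\mathcal P(0,\nu)$, then almost every system has it.*

*Proof.* Otherwise the set of quadruples without the property has an interior point, which we may take to be minimal with controllability indices $\nu$. By similarity invariance, we may also take it to be the controller-form realization [10, Section 6.4] of its image matrix $M_0$. The block $M_u$ is column reduced with degrees $\nu$, so this realization depends continuously on $M_0\in\mathcal P(0,\nu)$ nearby. The property therefore fails on an open subset of $\mathcal P(0,\nu)$, a contradiction. ∎

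The existence of a flat pair with given degree bounds is such a property, and so is its negation. There are countably many bounds. It thus suffices to prove our statements about $\mathcal A$ for almost every $M_0$.

### 3.3. The polygon of lower bounds

Let $X\in\mathcal P(a,b)$ be unimodular. Over $\mathbb R[[z]]$, its reversal has a Smith form $z^\lambda$ with $\lambda_1\ge\lambda_2\ge\dots\ge0$. We call the $\lambda_i$ the *multiplicities at infinity* of $X$ in $\mathcal P(a,b)$. The inverse of $X^\sharp$ has a pole of order $\lambda_1$ at zero, and $|\lambda|=|a|+|b|$.

The sum in the next proposition is familiar from Arnold's codimension formula for a Jordan structure [1].

**Proposition 3.4.** *Almost every $M_0\in\mathcal P(0,\nu)$ has the following property. If $\kappa\in\mathbb N_0^p$, $N\in\mathcal P(0,\kappa)$, and $W=[\,M_0\ \ N\,]$ is unimodular, then the multiplicities at infinity of $W$ in $\mathcal P(0,(\nu,\kappa))$ satisfy*

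$$\sum_i(2i-1)\lambda_i\le r|\kappa|+mp. \tag{3.3}$$

*Proof.* Fix $\kappa$ and $\lambda$, put $b=(\nu,\kappa)$, and choose $t>\lambda_1$. In the real vector space $(\mathbb R[z]/(z^t))^{r\times r}$, let $\Omega$ be the orbit of $z^\lambda$ under invertible left and right factors. It is a semialgebraic submanifold. Its tangent space at $z^\lambda$ consists of the matrices $G_1z^\lambda+z^\lambda G_2$, so

$$\operatorname{codim}\Omega=\sum_{i,j}\min\{\lambda_i,\lambda_j\}=\sum_i(2i-1)\lambda_i.$$

Consider the linear map $\pi(W):=W^\sharp \bmod z^t$ on $\mathcal P(0,b)$. Let $\mathcal W$ be the set of unimodular $W$ with $\pi(W)\in\Omega$.

We claim that $\pi$ is transversal to $\Omega$ at each $W\in\mathcal W$. Let $H\in\mathbb R[z]^{r\times r}$. Since $\det W^\sharp$ is a monomial, we can write

$$H(W^\sharp)^{-1}=G_++G_-,\qquad G_+\in\mathbb R[z]^{r\times r},\quad G_-\in z^{-1}\mathbb R[z^{-1}]^{r\times r}.$$

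The matrix $G_-W^\sharp=H-G_+W^\sharp$ is polynomial, and its $j$th column has degree less than $b_j$. Its class therefore lies in the range of $\pi$. The class of $G_+W^\sharp$ is tangent to $\Omega$. This proves the claim, and it follows that

$$\dim\mathcal W\le\dim\mathcal P(0,\nu)+r(|\kappa|+p)-\sum_i(2i-1)\lambda_i.$$

The set $\mathcal W$ is invariant under $N\mapsto NG$ for constant invertible $G$. Hence the nonempty fibers of the projection $W\mapsto M_0$ have dimension at least $p^2$. As $rp-p^2=mp$, the image of this projection is null whenever (3.3) fails. It remains to take the union over the countably many pairs $(\kappa,\lambda)$. ∎

**Theorem 3.5 (Lower bounds).** *For almost every system, each flat pair satisfies*

$$(2k+1)n\le k(k+1)(\deg P+\deg M)+m(r-2k-1)\deg P+mp \tag{3.4}$$

*for $k=0,\dots,\mu-1$, as well as*

$$1+\deg P+\deg M\ge\frac nm+\frac np,\qquad \deg M\ge\frac nm. \tag{3.5}$$

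*In particular, $\mathcal A\subseteq n\mathcal Q$.*

*Proof.* Let $M_0$ be zero-free and as in Proposition 3.4, and let $(M,P)$ be a flat pair. Choose a minimal basis $N$ of the right kernel of $P$, with column degrees $\kappa$, and put $q=|\kappa|$. Dual minimal bases have equal degree sums, and a minimal basis of the row space of $P$ has no larger degree sum than $P$. Thus $q\le m\deg P$.

The matrix $W=[\,M_0\ \ N\,]$ is unimodular, since $PW=[\,PM_0\ \ 0\,]$ and $N$ has full column rank everywhere. Let $\lambda$ be its vector of multiplicities at infinity. Then $|\lambda|=n+q$. Both blocks of $W^\sharp(0)$ have full column rank, so $\lambda_i=0$ for $i>\mu$.

Put $\Pi=MP$. By (2.2), $\Pi W=[\,M_0\ \ 0\,]$. Writing $(W^\sharp)^{-1}=\operatorname{col}(Z_1,Z_2)$, we obtain

$$M_0^\sharp Z_1=\Pi(1/z),\qquad N^\sharp Z_2=I-\Pi(1/z).$$

Both $M_0^\sharp$ and $N^\sharp$ have left inverses over $\mathbb R[[z]]$. Therefore

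$$\lambda_1\le\deg\Pi\le\deg P+\deg M.$$

For $0\le k\le\mu-1$ we have

$$(2k+1)|\lambda|-\sum_i(2i-1)\lambda_i=\sum_i2(k+1-i)\lambda_i\le k(k+1)\lambda_1.$$

Together with (3.3), this gives

$$(2k+1)n\le k(k+1)\lambda_1+(r-2k-1)q+mp. \tag{3.6}$$

Since $r-2k-1>0$, inequality (3.4) follows.

Next, insert $q\le\mu\lambda_1-n$ into (3.6) with $k=\mu-1$. As $\mu(r-\mu)=mp$, the result is $rn\le mp(\lambda_1+1)$, which implies the first inequality in (3.5). For the second, note that the maximal minors of $M$ and $M_0$ agree up to a constant factor, and that one of them has degree $n$.

It remains to interpret these inequalities. Put $(\xi,\eta)=(1+\deg P,\deg M)$ and

$$f_k(\xi,\eta):=k(k+1)(\xi+\eta)+m(r-2k-1)\xi.$$

The right-hand side of (3.4) equals $f_k(\xi,\eta)-(m-k)(m-k-1)$, so $f_k(\xi,\eta)\ge(2k+1)n$. For $k=0$, this says $\xi\ge n\alpha_1$. By (2.3),

$$f_k(v_j)-(2k+1)=\frac{r(j-k)(j-k-1)}{j(r-j)}.$$

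Hence, for $1\le k<\mu$, the point $(\xi,\eta)/n$ lies on or above the line through $v_k$ and $v_{k+1}$. By (3.5), it also lies on or above the line of slope $-1$ that contains $v_\mu$ and $v_*$, and on or above the horizontal line through $v_*$. Thus it belongs to $\mathcal Q$. ∎

## 4. Construction of flat pairs

To reach the corner $nv_k$, we construct $P$ such that $PM_0$ has $k$ Jordan chains at infinity of nearly equal length. We start from a matrix that annihilates $k$ columns of $M_0$ and perturb it.

### 4.1. Annihilators and balanced completions

Fix $k\in\{1,\dots,\mu\}$. Split $M_0=[\,M_1\ \ M_2\,]$ and $\nu=(\nu',\nu'')$ after the first $k$ columns. Let $e\in\mathbb N_0^{r-k}$ be balanced with $|e|=|\nu'|\le kn/m$. Since $k\le p$, this vector has at least $m$ entries. Let $a\in\mathbb N_0^m$ consist of the $m$ smallest ones, in nonincreasing order. Then

$$q_k:=|a|\le\frac{m|e|}{r-k}\le\frac{kn}{r-k}=mn\alpha_k. \tag{4.1}$$

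The number $q_k$ depends only on $n$, $m$, $p$, and $k$.

**Lemma 4.1.** *Let $k<m$, and let $X_0\in\mathcal P(a,\nu'')$ be zero-free with balanced dual degrees. On a neighborhood of $X_0$ there is a smooth map $X\mapsto F(X)\in\mathcal P(a,\nu')$ such that $V=[\,F(X)\ \ X\,]$ is unimodular and its multiplicities at infinity in $\mathcal P(a,\nu)$ are at most $\lceil(n+q_k)/k\rceil$.*

*Proof.* Let $Y_0$ be a dual basis of $X_0$, with its degrees $c\in\mathbb N_0^k$ in nonincreasing order. Since $c$ is balanced, Lemma 3.1(b) shows that $Y\mapsto YX$ maps $\mathcal P(c,-a)$ onto $\mathcal P(c,\nu'')$ for $X=X_0$, and hence for nearby $X$. The orthogonal projection $Y(X)$ of $Y_0$ onto the kernel of this map is therefore smooth in $X$.

Since $\nu$ is balanced, Lemma 3.1(a) shows that $F\mapsto Y(X)F$ maps $\mathcal P(a,\nu')$ onto $\mathcal P(c,\nu')$ for $X=X_0$, and hence for nearby $X$. Let $F=F(X)$ be the solution of $Y(X)F=I_k$ with least coefficient norm. It is smooth in $X$. We shrink the neighborhood so that $X$ stays zero-free, and we write $Y=Y(X)$.

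We have $YV=[\,I_k\ \ 0\,]$, and $X$ has full column rank everywhere. Thus $V$ is unimodular. Write $(V^\sharp)^{-1}=\operatorname{col}(Z_1,Z_2)$, so that $F^\sharp Z_1+X^\sharp Z_2=I$. Multiplying by $Y^\sharp$ gives the first of the identities

$$z^{c+\nu'}Z_1=Y^\sharp,\qquad X^\sharp Z_2=I-F^\sharp Z_1.$$

As $X^\sharp$ has a left inverse over $\mathbb R[[z]]$, both $Z_1$ and $Z_2$ have pole order at most $\max(c+\nu')$ at zero. The vectors $c$ and $\nu'$ are balanced and oppositely ordered, so their sum is balanced. Finally, $|c+\nu'|=|a|+|\nu''|+|\nu'|=n+q_k$. ∎

For $k=m$ the block $X$ is empty. The conclusion then holds with $F=I_m$, since $F^\sharp=z^{a+\nu}$ and $a+\nu$ is balanced.

### 4.2. Flat pairs at the corners

**Algorithm 1: Flat pair for the $k$th corner.** The input is the image matrix $M_0$.

1. Compute a dual basis $K$ of $M_1$. Let $P_0$ consist of its $m$ rows of lowest degree, ordered by nonincreasing degree.
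2. Choose a linear map $S:\mathcal P(a,\nu')\to\mathcal P(a,0)$ with $S(G)M_1=G$ for all $G$.
3. Take $F$ from Lemma 4.1 for $X_0=P_0M_2$. For a sufficiently small $\varepsilon\ne0$, solve
$$P=P_0+\varepsilon\,S\bigl(F(PM_2)\bigr) \tag{4.2}$$
by fixed-point iteration, starting at $P_0$.
4. Return $P$ and $M=M_0(PM_0)^{-1}$.

**Proposition 4.2.** *For almost every $M_0\in\mathcal P(0,\nu)$, Algorithm 1 can be carried out. It yields a zero-free $P\in\mathcal P(a,0)$ such that $PM_0$ is unimodular and its multiplicities at infinity in $\mathcal P(a,\nu)$ are at most $\lceil(n+q_k)/k\rceil$.*

*Proof.* By Lemma 3.2, almost every $M_1$ is zero-free with dual degrees $e$. Fix such an $M_1$ and a dual basis $K$. Then $P_0\in\mathcal P(a,0)$ is zero-free and $P_0M_1=0$. Since $\min a\ge\max e-1$, the map $S$ exists by Lemma 3.1(b).

Suppose that $k<m$. By Lemma 3.1(a), the map $M_2\mapsto KM_2$ is onto $\mathcal P(e,\nu'')$. Hence $M_2\mapsto P_0M_2$ is onto $\mathcal P(a,\nu'')$. By Lemma 3.2, the hypothesis of Lemma 4.1 holds for almost every $M_2$. The set of $M_0$ admitting a suitable $K$ is semialgebraic, so Fubini's theorem shows that its complement is null.

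For small $|\varepsilon|$, the right-hand side of (4.2) is a contraction of a small closed ball around $P_0$. Its fixed point $P$ is zero-free if the ball is small enough. With $X=PM_2$, equation (4.2) gives

$$PM_0=[\,\varepsilon F(X)\ \ X\,].$$

The nonzero factor $\varepsilon$ affects neither unimodularity nor the multiplicities, so the conclusion of Lemma 4.1 applies. ∎

**Theorem 4.3 (Sharpness of the polygon).** *For almost every system and each $k=1,\dots,\mu$, there is a flat pair with*

$$\deg P\le\Bigl\lceil\frac{q_k}m\Bigr\rceil,\qquad \deg M\le\Bigl\lceil\frac{n+q_k}k\Bigr\rceil-\Bigl\lfloor\frac{q_k}m\Bigr\rfloor. \tag{4.3}$$

*Moreover, $nv+(2,2)\in\mathcal A$ for all $v\in\{v_1,\dots,v_\mu,v_*\}$, and*

$$n\mathcal Q+(2,2)\ \subseteq\ \operatorname{conv}\mathcal A\ \subseteq\ n\mathcal Q. \tag{4.4}$$

*Proof.* Take $P$ from Proposition 4.2, and put $V=PM_0$ and $M=M_0V^{-1}$. Then $\deg P\le\max a$, and

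$$M(1/z)=M_0^\sharp(z)\,V^\sharp(z)^{-1}z^a.$$

The pole order of this matrix at zero is at most $\lceil(n+q_k)/k\rceil-\min a$. Since $a$ is balanced, (4.3) follows.

By (4.1), we have $1+\deg P<n\alpha_k+2$. Using $k\le m$ and (2.3), we also get

$$\deg M<\frac nk+q_k\Bigl(\frac1k-\frac1m\Bigr)+2\le n\Bigl(\frac{1+m\alpha_k}{k}-\alpha_k\Bigr)+2=n\beta_k+2.$$

The corner $v_*$ is reached by $M_0$ itself, by (3.1) and (3.2). Taking convex hulls and using Theorem 3.5 gives (4.4). ∎

**Corollary 4.4.** *For almost every system and all $\theta=(\theta_1,\theta_2)\in[0,\infty)^2$, the minimum over all flat pairs satisfies*

$$0\le\min_{(M,P)}\bigl(\theta_1(1+\deg P)+\theta_2\deg M\bigr)-n\min_{v\in\{v_1,\dots,v_\mu,v_*\}}\theta\cdot v\le2(\theta_1+\theta_2).$$

*Proof.* Minimize the linear functional given by $\theta$ over the three sets in (4.4). ∎

For $m\ge2$, the sloped edge of $\mathcal Q$ that ends at $v_*$ has slope $-\max\{1,p/(m-1)\}$. This follows from (3.5) if $p<m$, and from $f_{m-1}=m(p\xi+(m-1)\eta)$ otherwise. For almost every system, the flat output of [14] is therefore optimal up to the error in Corollary 4.4 when

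$$\theta_1\le\theta_2\max\Bigl\{1,\frac p{m-1}\Bigr\}.$$

If derivatives of measurements are more expensive than this, it misses the optimum by an amount that grows linearly in $n$.

Theorem 4.3 determines the convex hull of $\mathcal A$ up to a bounded error. We leave open whether almost every real system also attains the points inside the sloped edges up to a bounded error.

### 4.3. A sharp bound for all minimal systems

We now allow arbitrary controllability indices. The proof below combines the reduction to a single input from [4] with a dependent compensator that spreads the degree evenly over all $m$ rows.

**Theorem 4.5.** *Let $d=\lceil(\ell-1)/m\rceil$. Every minimal system of order $n$ with $m$ inputs and lag $\ell$ has a flat pair with*

$$\deg P\le d,\qquad \deg M\le n+(m-1)d.$$

*For all $m,\ell\ge1$, the system*

$$y_i^{(\ell)}=u_i-\dot u_i,\qquad i=1,\dots,m, \tag{4.5}$$

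*has lag $\ell$ and admits no flat pair with $\deg P<d$.*

*Proof.* For $m=1$, existence follows from (3.1). Let $m\ge2$.

Choose $H\in\mathbb R^{(m-1)\times r}$ such that $HM_0$, with column degree bounds $\nu$, is zero-free. Such an $H$ exists by the argument at the start of the proof of Lemma 3.2. Indeed, at each point of the Riemann sphere, the value of $HM_0$ ranges over all of $\mathbb C^{(m-1)\times m}$ as $H$ ranges over the complex matrices, and rank deficiency has codimension two.

Let $g$ be the column of signed maximal minors of $HM_0$, so that $\det\operatorname{col}(\rho,HM_0)=\rho g$ for every row $\rho$. Then $g\in\mathcal P(-\nu,n)$ is zero-free, and so is $f:=M_0g\in\mathcal P(0,n)$.

Let $R$ be a dual basis of $M_0$. The $r-1$ rows of $R$ and $H$ annihilate $f$ and have degree at most $\ell$. They are independent over $\mathbb R(s)$, as one sees by multiplying a linear relation by $M_0$. By the description of the kernel in Lemma 3.1(b), all dual degrees of $f$ are at most $\ell$. Since $md\ge\ell-1$, the same lemma shows that $\rho\mapsto\rho f$ maps the rows of degree at most $md$ onto the polynomials of degree at most $n+md$.

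Let $J\in\mathbb R[s]^{m\times(m-1)}$ have the columns $\mathbf e_{i+1}-s^d\mathbf e_i$, where $\mathbf e_i$ are the unit vectors. The matrix $T=[\,\mathbf e_1\ \ J\,]$ has determinant one, and the first row of $T^{-1}$ is

$$\omega=[\,1\ \ s^d\ \cdots\ s^{(m-1)d}\,].$$

We look for $P=JH+\varepsilon P_1$ with $\deg P_1\le d$. From

$$T^{-1}PM_0=\operatorname{col}(0,HM_0)+\varepsilon T^{-1}P_1M_0$$

we obtain

$$\det(PM_0)=\varepsilon\,\Phi(\varepsilon,P_1),\qquad \Phi(0,P_1)=\omega P_1f.$$

Here $\Phi$ is polynomial in $\varepsilon$ and in the coefficients of $P_1$, and its values are polynomials in $s$ of degree at most $n+md$. The product $\omega P_1$ runs through all rows of degree at most $md$. Hence $\Phi(0,\cdot)$ is a surjective linear map. By the implicit function theorem, $\Phi(\varepsilon,P_1)=1$ has a real solution for all small $\varepsilon\ne0$.

For this solution, $PM_0$ is unimodular and $M=\varepsilon^{-1}M_0\operatorname{adj}(PM_0)$. The $j$th row of the adjugate has degree at most $n-\nu_j+(m-1)d$, which gives the bound on $\deg M$.

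The system (4.5) has the image matrix $M_0=\operatorname{col}((1-s)I_m,s^\ell I_m)$ with dual basis $[\,s^\ell I_m\ \ (s-1)I_m\,]$, so its lag is $\ell$. Suppose that $P=[\,P_y\ \ P_u\,]$ and that $\det(PM_0)$ is a nonzero constant $\gamma$. Reduction modulo $s^\ell$ gives

$$\det P_y\equiv\gamma(1-s)^{-m}\pmod{s^\ell}.$$

The coefficient of $s^{\ell-1}$ on the right is nonzero. Thus $m\deg P\ge\ell-1$. ∎

## 5. Examples and an application

### 5.1. Examples

Consider (4.5) with $\ell=3$. By Theorem 4.5, a single copy of this system requires second derivatives of the measurements. Two uncoupled copies, however, have the flat output

$$h_1=3y_1-y_2+3\dot y_2+u_1+\dot u_2,\qquad h_2=-2y_1-\dot y_1+y_2-\dot y_2+u_2,$$

which involves only first derivatives. Indeed,

$$PM_0=\begin{bmatrix}s^3-3s+3&s^4-3s^2+4s-1\\ s^2+s-2&s^3+s^2-2s+1\end{bmatrix},\qquad\det(PM_0)=1.$$

Next, let $m=p=3$ and $n=60$. For almost every such system, (3.4) with $k=0$ excludes $\deg P\le3$. The table compares the constructions with the lower bounds (3.4) and (3.5).

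| Flat output | $\deg P$ at most | $\deg M$ at most | Lower bound on $\deg M$ for this bound on $\deg P$ |
|---|---|---|---|
| Image matrix of [14] | 19 | 20 | 20 |
| Algorithm 1, $k=2$ | 10 | 35 | 34 |
| Algorithm 1, $k=1$ | 4 | 68 | 64 |

The mass-spring-damper chain in [14] has the unbalanced controllability indices $2$ and $18$, so the generic results do not cover it. Theorem 4.5 does apply. With $m=2$ and $\ell=6$, it guarantees $\deg P\le3$, where (3.1) gives five.

These results concern degrees in exact arithmetic. We make no claim about conditioning, which may suffer from a small $\varepsilon$. The savings apply to evaluating the latent variable along a trajectory; the Gramian from which $M_0$ is computed is unchanged.

### 5.2. Deadbeat compensators of low order

Reversal moves the Jordan chains from infinity to zero, where they describe a deadbeat loop. Regard $(A,B,C,D)$ as a discrete-time plant. We say that a real proper compensator of McMillan degree $q$ *settles in $\tau$ steps* if the loop formed with a minimal realization of it is well posed and the closed-loop state matrix satisfies $A_{\rm cl}^\tau=0$.

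**Corollary 5.1.** *For almost every plant, every compensator of degree $q$ that settles in $\tau$ steps satisfies*

$$(n+q)^2\le\tau\,(rq+mp).$$

*Moreover, for almost every plant and each $k=1,\dots,\mu$, the least settling time $\tau_k$ among compensators of degree $q_k$ satisfies*

$$\frac{n+q_k}k-\frac{mp}{k^2}\le\tau_k\le\Bigl\lceil\frac{n+q_k}k\Bigr\rceil.$$

*Proof.* Let $\nu$ be balanced again. Reversal is a linear bijection of $\mathcal P(0,\nu)$. By Lemma 3.3, we may therefore write the image matrix of the plant as $M_0^\sharp$ and argue for almost every $M_0$.

Let $N^\sharp$ be a minimal basis of the graph of the compensator, with column degrees summing to $q$, and let $P^\sharp$ be a dual basis of it. For a well-posed loop, the matrices $zI-A_{\rm cl}$, $[\,M_0^\sharp\ \ N^\sharp\,]$, and $P^\sharp M_0^\sharp$ have the same nonconstant invariant factors; see [10]. If $A_{\rm cl}^\tau=0$, then $[\,M_0\ \ N\,]$ is unimodular with $\lambda_1\le\tau$. Proposition 3.4 gives

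$$(n+q)^2=\sum_{i,j}\lambda_i\lambda_j\le\lambda_1\sum_{i,j}\min\{\lambda_i,\lambda_j\}\le\tau\,(rq+mp).$$

By (4.1), we have $rq_k\le k(n+q_k)$, and hence

$$\tau_k\ge\frac{(n+q_k)^2}{k(n+q_k)+mp}\ge\frac{n+q_k}k-\frac{mp}{k^2}.$$

For the upper bound, take $P$ from Proposition 4.2. Then $P^\sharp$ is a minimal basis with row degrees $a$ and highest row coefficient matrix $P(0)$. If the input block of $P(0)$ is invertible, $P^\sharp$ defines a proper compensator of degree $q_k$. The loop is well posed because $P(0)M_0(0)$ is invertible, and it settles in $\lceil(n+q_k)/k\rceil$ steps.

If that block is singular, replace $(M_0,P)$ by $(GM_0,PG^{-1})$, where the constant matrix $G$ is arbitrarily close to $I_r$ and makes the block invertible. This leaves $PM_0$ unchanged. The set of $M_0$ satisfying the upper bound is thus dense. It is also semialgebraic, so its complement is null. ∎

## References

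[1] V. I. Arnold, *On matrices depending on parameters*, Russian Math. Surveys 26 (1971), 29–43.

[2] T. Beelen and P. Van Dooren, *A pencil approach for embedding a polynomial matrix into a unimodular matrix*, SIAM J. Matrix Anal. Appl. 9 (1988), 77–89.

[3] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[4] F. M. Brasch and J. B. Pearson, *Pole placement using dynamic compensators*, IEEE Trans. Automat. Control 15 (1970), 34–43.

[5] F. M. Dopico and P. Van Dooren, *Robustness and perturbations of minimal bases II: The case with given row degrees*, arXiv:1712.03816.

[6] M. Fliess, J. Lévine, P. Martin, and P. Rouchon, *Flatness and defect of non-linear systems: introductory theory and examples*, Internat. J. Control 61 (1995), 1327–1361.

[7] G. D. Forney, *Minimal bases of rational vector spaces, with applications to multivariable linear systems*, SIAM J. Control 13 (1975), 493–520.

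[8] M. Hazewinkel and C. F. Martin, *A short elementary proof of Grothendieck's theorem on algebraic vectorbundles over the projective line*, J. Pure Appl. Algebra 25 (1982), 207–211.

[9] H. Hong, Z. Hough, I. Kogan, and Z. Li, *Degree-optimal moving frames for rational curves*, arXiv:1703.03014.

[10] T. Kailath, *Linear Systems*, Prentice-Hall, 1980.

[11] J. Leventides and N. Karcanias, *Global asymptotic linearisation of the pole placement map: a closed-form solution for the constant output feedback problem*, Automatica 31 (1995), 1303–1309.

[12] J. Lévine and D. V. Nguyen, *Flat output characterization for linear systems using polynomial matrices*, Systems Control Lett. 48 (2003), 69–75.

[13] A. Othmane, P. Schmitz, K. Worthmann, and K. Flaßkamp, *A data-based image representation for continuous-time LTI systems*, arXiv:2601.21606.

[14] T. Reis, P. Schmitz, and K. Worthmann, *From data pencils to image representations of continuous-time LTI systems*, arXiv:2611.27276.

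[15] J. Rosenthal, J. M. Schumacher, and J. C. Willems, *Generic eigenvalue assignment by memoryless real output feedback*, Systems Control Lett. 26 (1995), 253–260.

[16] J. Rosenthal and X. A. Wang, *Output feedback pole placement with dynamic compensators*, IEEE Trans. Automat. Control 41 (1996), 830–843.

[17] P. Schmitz, T. Faulwasser, P. Rapisarda, and K. Worthmann, *A continuous-time fundamental lemma and its application in data-driven optimal control*, Systems Control Lett. 194 (2024), 105950.

[18] X. Wang, *Pole placement by static output feedback*, J. Math. Systems Estim. Control 2 (1992), 205–218.

[19] J. C. Willems and W. H. Hesselink, *Generic properties of the pole placement problem*, Proc. 7th IFAC World Congress, 1978, 1725–1729.

[20] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, *A note on persistency of excitation*, Systems Control Lett. 54 (2005), 325–329.
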